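# On the Exact Reverse Pinsker Inequality for Maximal Quantum Divergences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sason bounded the relative entropy between probability measures on a finite set in terms of their total variation distance, the smallest reference mass and the smallest likelihood ratio. We tighten this inequality and extend it to non-commuting density matrices of finite dimension. For every continuous operator convex $f$ on $[0,\infty)$ with $f(1)=0$, we determine the largest value that a quantum $f$-divergence obeying data processing can take. The data are the trace distance, two-sided bounds on the likelihood ratio, and a lower bound on the reference state on the subspace where the states differ. The answer is the larger of two explicit terms. The maximal $f$-divergence attains it, in dimension at most three, for all feasible data. The best bound common to all quantum Rényi divergences of order $\alpha$ follows for $0<\alpha\le2$. For $\alpha\ge2$, if no upper bound on the likelihood ratio is imposed, the worst case is a pair of commuting states.

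## I. Introduction

Let $P$ and $Q$ be probability measures on a finite set, with $Q$ strictly positive, and let $\delta=\frac12|P-Q|=\frac12\sum_a|P(a)-Q(a)|$. With natural logarithms, Pinsker's inequality reads $D(P\|Q)\ge2\delta^2$. A bound in the opposite direction requires side information, such as
$$Q_{\min}=\min_a Q(a),\qquad \beta_1^{-1}=\max_a\frac{P(a)}{Q(a)},\qquad \beta_2=\min_a\frac{P(a)}{Q(a)}.$$
Sason [1, Theorems 1 and 3] (see also [2]) proved that
$$D(P\|Q)\le\delta\left(\frac{\log(1/\beta_1)}{1-\beta_1}-\beta_2\right),\tag{1}$$
$$D(P\|Q)\le\log\left(1+\frac{2\delta^2}{Q_{\min}}\right)-2\beta_2\delta^2,\tag{2}$$
and he extended (2) to Rényi divergences in [1, Theorem 4].

For probability measures, optimal bounds of both kinds are now known. Generalizing a result of Sason and Verdú [3, Theorem 23], Binette [4] obtained the sharp inequality
$$D_f(P\|Q)\le\delta\left(\frac{f(\beta_1^{-1})}{\beta_1^{-1}-1}+\frac{f(\beta_2)}{1-\beta_2}\right)\tag{3}$$
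for $f$-divergences. Prelov [5], [6] determined the largest divergence for given $\delta$ and $Q_{\min}$.

For density matrices $\rho,\sigma$, put $\delta=\frac12\|\rho-\sigma\|_1$ and let $q$ be the smallest eigenvalue of $\sigma$. Audenaert and Eisert [7, Corollary 1] showed that the Umegaki relative entropy is at most
$$C_1(\delta,q)=\begin{cases}(q+\delta)\log\left(1+\frac\delta q\right)+(q-\delta)\log\left(1-\frac\delta q\right),&\delta\le q,\\[2pt](q+\delta)\log\left(1+\frac\delta q\right),&\delta\ge q.\end{cases}\tag{4}$$
Hirche and Tomamichel [8, Proposition 5.2] extended (3) to their family of quantum $f$-divergences. Lanier, Béguinot and Rioul [9, Theorem 4] extended it to all quantum $f$-divergences under the condition $|\rho-\sigma|\le\rho+\sigma$. In each of these results the bound is a classical expression. Further bounds in terms of $\delta$ and $q$ appear in [10, Section 6.2.4] for the Belavkin–Staszewski entropy, and in [11] for Tsallis relative entropies.

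This paper finds the best bound that holds for *every* quantum extension obeying data processing, with no condition relating $|\rho-\sigma|$ to $\rho+\sigma$. It uses the parameters of (1) and (2) together, and it is exact at each distance. In general it is not a classical expression. For example, when $\delta\ge q$, every quantum relative entropy $\mathbb D$ satisfies
$$\mathbb D(\rho\|\sigma)\le\max\left\{(q+\delta)\log\left(1+\frac\delta q\right),\ \log\left(1+\frac{\delta^2}{q(1-q)}\right)\right\}.\tag{5}$$
For $\delta\ge(e-1)q$ the second term is the larger one, and a pair of qubit states attains it. Our bound never exceeds the right side of (2). For commuting states it cannot, of course, go below the known classical optimum.

Section II gives the exact bound for operator convex $f$. Section III treats general convex $f$ and Rényi divergences. Both rest on a representation of the maximal $f$-divergence, which is proved in the appendix.

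## II. An Exact Reverse Pinsker Inequality for Density Matrices

Throughout, $f\colon[0,\infty)\to\mathbb R$ is continuous and convex with $f(1)=0$. The states $\rho,\sigma$ are density matrices of the same finite dimension, and $\sigma>0$.

**Definition 1.** A *quantum $f$-divergence* is a function $\mathbb D_f(\rho\|\sigma)$ that equals $D_f(P\|Q)=\sum_aQ(a)f\bigl(P(a)/Q(a)\bigr)$ on diagonal matrices and does not increase under quantum channels. For $f(t)=t\log t$ it is called a *quantum relative entropy*.

Let
$$K=\sigma^{-1/2}(\rho-\sigma)\sigma^{-1/2},\qquad \widehat D_f(\rho\|\sigma)=\operatorname{tr}\sigma f(I+K).$$
We recall Matsumoto's reverse test [12]. Take an orthonormal eigenbasis $\mathbf e_l$ of $K$, with eigenvalues $k_l$, and put $Q(l)=\mathbf e_l^*\sigma\mathbf e_l$ and $P(l)=(1+k_l)Q(l)$. The channel that prepares $\sigma^{1/2}\mathbf e_l\mathbf e_l^*\sigma^{1/2}/Q(l)$ on input $l$ maps $(P,Q)$ to $(\rho,\sigma)$. Hence
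$$\mathbb D_f(\rho\|\sigma)\le D_f(P\|Q)=\widehat D_f(\rho\|\sigma).\tag{6}$$
If $f$ is operator convex, then $\widehat D_f$ is itself a quantum $f$-divergence [12], called the maximal one. For $f(t)=t\log t$ it is the Belavkin–Staszewski entropy.

### A. Main Result and Proof

Let $\delta,q>0$ and $\beta_1,\beta_2\in[0,1)$. Denote by $\mathcal C=\mathcal C(\delta,q,\beta_1,\beta_2)$ the set of pairs $(\rho,\sigma)$, of any finite dimension, such that
$$\tfrac12\|\rho-\sigma\|_1=\delta,\qquad \sigma\ge q\Pi,\qquad \beta_1\rho\le\sigma,\qquad \rho\ge\beta_2\sigma,$$
where $\Pi$ is the orthogonal projection onto the range of $\rho-\sigma$. The smallest eigenvalue of $\sigma$ is always an admissible $q$. A zero value of $\beta_1$ or $\beta_2$ imposes no constraint. With $1/0=\infty$, define
$$u=\min\{1-\beta_2,\ \delta/q\},\qquad v=\min\{\beta_1^{-1}-1,\ \delta/q\}.$$

Every pair in $\mathcal C$ satisfies
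$$q\le\tfrac12,\qquad -uI\le K\le vI,\qquad \delta\le\frac{uv}{u+v}.\tag{7}$$
Indeed, $\rho-\sigma$ is traceless and non-zero, so $\Pi$ has rank at least two and $\pm(\rho-\sigma)\le\delta\Pi\le(\delta/q)\sigma$. This gives the first two claims. For the third, the matrix $N=v(K+uI)/(u+v)$ satisfies $N\ge0$ and $N\ge K$. Therefore $\delta=\operatorname{tr}(\rho-\sigma)_+\le\operatorname{tr}\sigma N=uv/(u+v)$.

For $x>0$ and $0<y\le1$, let
$$F(x,y)=\frac1{x+y}\left(\frac{f(1+x)}x+\frac{f(1-y)}y\right)\ge0.$$
This is the second divided difference of $f$ at $1-y$, $1$ and $1+x$.

**Theorem 1.** *Let $f$ be operator convex, and let $\mathcal C$ be non-empty. Put*
$$G(x)=\min\left\{ux,\ \frac{\delta^2}q+qux\right\}F(x,u),\qquad x_*=\frac{\delta^2}{q(1-q)u}.$$
*Then every quantum $f$-divergence and every $(\rho,\sigma)\in\mathcal C$ satisfy*
$$\mathbb D_f(\rho\|\sigma)\le R_f:=\max\bigl\{G(v),\ G(\min\{x_*,v\})\bigr\}.\tag{8}$$
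*Moreover, $\widehat D_f(\rho\|\sigma)=R_f$ for some pair in $\mathcal C$ of dimension at most three.*

The main difficulty is that the reverse test can increase the distance between the states by an arbitrarily large factor. The next proposition, proved in the appendix, expresses $\widehat D_f$ through quantities controlled by the original distance.

**Proposition 1.** *Let $(\rho,\sigma)\in\mathcal C$, and let $f$ be convex. List the positive eigenvalues of $K$ as $x_i$ $(i\in\mathcal I)$ and the negative ones as $-y_j$ $(j\in\mathcal J)$, with multiplicity. There exist $d\in(0,\delta]$ and $A_i,B_j\ge0$ such that the numbers*
$$a_i=qx_i+A_i,\qquad b_j=qy_j+B_j,\qquad c_{ij}=\frac{a_ib_j(x_i+y_j)}d+\frac{A_iB_j}q$$
*satisfy*
$$\sum_ia_i=\sum_jb_j=d,\qquad \sum_{i,j}\frac{c_{ij}}{x_iy_j}\le1,\qquad \widehat D_f(\rho\|\sigma)=\sum_{i,j}c_{ij}F(x_i,y_j).\tag{9}$$

*Proof of Theorem 1.* An operator convex $f$ with $f(1)=0$ has the representation
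$$f(1+k)=f'(1)\,k+\int_{[0,1]}\frac{k^2}{1+sk}\,\mathrm d\nu(s),\qquad k>-1,$$
where $\nu$ is a finite non-negative measure (see [13], after a change of variable). Since $f$ is continuous at $0$, monotone convergence extends the formula to $k=-1$. In particular $\nu(\{1\})=0$ and $\int(1-s)^{-1}\mathrm d\nu<\infty$. Consequently
$$F(x,y)=\int_{[0,1)}\frac{\mathrm d\nu(s)}{(1+sx)(1-sy)},\tag{10}$$
which is non-increasing in $x$ and non-decreasing in $y$.

*Step 1: Reduction to one term.* Apply Proposition 1. Let $y=\max_jy_j$ and $B=\sum_jB_j$, so that $0\le B\le d-qy$. Define
$$c_i=a_i(x_i+y)+\frac{A_iB}q,\qquad c=\sum_ic_i.$$
Since $y_j\le y$ and $\sum_jb_j=d$, we have $\sum_jc_{ij}\le c_i$ and $\sum_jc_{ij}/y_j\ge c_i/y$. Thus (9) gives
$$\widehat D_f(\rho\|\sigma)\le\sum_ic_iF(x_i,y),\qquad \sum_i\frac{c_i}{x_iy}\le1.$$
Define $\bar x\in[\min_ix_i,\max_ix_i]$ by
$$\frac c{\bar x+y}=\sum_i\frac{c_i}{x_i+y}.\tag{11}$$
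In the variable $\zeta=1/(x+y)\in(0,1/y)$,
$$\frac1{1+sx}=\frac\zeta{s+(1-sy)\zeta}\ \text{ is concave},\qquad \frac1x=\frac\zeta{1-y\zeta}\ \text{ is convex}.$$
Jensen's inequality with weights $c_i/c$, together with (10), yields
$$\widehat D_f(\rho\|\sigma)\le c\,F(\bar x,y),\qquad c\le\bar xy.\tag{12}$$

*Step 2: A second bound on $c$.* We show that
$$c\le\frac{d^2}q+q\bar xy.\tag{13}$$
Put
$$\xi_i=qx_i,\qquad \Xi=\sum_i\xi_i,\qquad \eta=qy,\qquad S=\sum_i\frac{A_i}{\xi_i+\eta}.$$
Then $\sum_iA_i=d-\Xi$, and the right side of (11) equals $d+BS$. After eliminating $\bar x$, inequality (13) becomes
$$\Bigl(\sum_ia_i(\xi_i+\eta)+(d-\Xi)B\Bigr)\Bigl(1-\frac\eta{d+BS}\Bigr)\le d^2-\eta^2.\tag{14}$$
Both factors on the left are non-negative and non-decreasing in $B\in[0,d-\eta]$. It therefore suffices to take $B=d-\eta$. The factors are then
$$d^2-\eta^2+E\qquad\text{and}\qquad\frac{(d-\eta)(1+S)}{\eta+(d-\eta)(1+S)},$$
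where $E=\eta(\eta+\Xi)-\sum_ia_i(\Xi-\xi_i)$. Hence (14) follows from
$$E(1+S)\le\eta(\eta+d).\tag{15}$$
Because $a_i\ge A_i$,
$$E\le\eta(\eta+\Xi)-\sum_iA_i(\Xi-\xi_i).$$
Because $E\le\eta(\eta+\Xi)$,
$$ES\le\sum_iA_i\,\frac{\eta(\eta+\Xi)}{\eta+\xi_i}\le\sum_iA_i(\eta+\Xi-\xi_i).$$
The sum of these two inequalities is (15). This proves (13).

*Step 3: Optimization.* Let $x=\bar xy/u$. By (7), $y\le u$ and $0<x\le\bar x\le v$, so $F(\bar x,y)\le F(x,u)$. Combining (6), (12), (13) and $d\le\delta$ gives $\mathbb D_f(\rho\|\sigma)\le G(x)$.

On $(0,x_*]$ we have $G(x)=uxF(x,u)$, which is non-decreasing by (10). On $[x_*,\infty)$, the function $G$ coincides with
$$g(x)=\frac{\delta^2}q\int\frac{1+s_0x}{1+sx}\,\frac{\mathrm d\nu(s)}{1-su},\qquad s_0=\frac{q^2u}{\delta^2}.$$
Differentiation gives
$$(1+s_0x)^2g'(x)=\frac{\delta^2}q\int(s_0-s)\left(\frac{1+s_0x}{1+sx}\right)^2\frac{\mathrm d\nu(s)}{1-su}.\tag{16}$$
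For either sign of $s_0-s$, the integrand is non-decreasing in $x$. So $g'$ can change sign only from negative to positive, and the maximum of $g$ on a compact interval is attained at an endpoint. This proves (8).

*Step 4: Attainment.* Let $x\in\{v,\min\{x_*,v\}\}$. Suppose that
$$q\le\lambda\le\mu,\qquad \lambda+\mu\le1,\qquad \lambda\mu ux=\delta^2,\qquad \max\{u,x\}\le\delta/\lambda.\tag{17}$$
Then $u,x\in[\delta/\mu,\delta/\lambda]$, so some $\theta$ satisfies $\delta(1/\lambda-1/\mu)\cos\theta=x-u$. Take
$$\sigma=\operatorname{diag}(\lambda,\mu,1-\lambda-\mu),\qquad \rho=\sigma+\delta\begin{pmatrix}\cos\theta&\sin\theta&0\\ \sin\theta&-\cos\theta&0\\0&0&0\end{pmatrix},\tag{18}$$
deleting the third coordinate if $\lambda+\mu=1$.

The non-zero block of $K$ has trace $x-u$ and determinant $-ux$. Its eigenvalues are therefore $x$ and $-u$, and $(\rho,\sigma)\in\mathcal C$. Since $\operatorname{tr}\sigma K=0$, the reverse test gives these eigenvalues the $Q$-masses $(\lambda+\mu)u/(u+x)$ and $(\lambda+\mu)x/(u+x)$. Hence
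$$\widehat D_f(\rho\|\sigma)=(\lambda+\mu)\,ux\,F(x,u).\tag{19}$$

If $x\ge x_*$, choose $\lambda=q$ and $\mu=\delta^2/(qux)$. Then (17) holds, and (19) equals $G(x)$.

Otherwise $x=v<x_*$, and (7) gives
$$q(1-q)<\frac{\delta^2}{uv}\le\frac{uv}{(u+v)^2}.$$
So there is a $\lambda$ with $q<\lambda\le\min\{u,v\}/(u+v)$ and $\lambda(1-\lambda)=\delta^2/(uv)$. With $\mu=1-\lambda$,
$$\delta/\lambda=uv\mu/\delta\ge(u+v)\mu\ge\max\{u,v\}.$$
Again (17) holds, and (19) equals $G(x)$. ∎

**Corollary 1.** *Let $\mathbb D$ be a quantum relative entropy, and let $(\rho,\sigma)\in\mathcal C(\delta,q,0,0)$. If $\delta\le q$, then $\mathbb D(\rho\|\sigma)\le C_1(\delta,q)$. If $\delta\ge q$, then (5) holds, and for $\delta\ge(e-1)q$ it reads*
$$\mathbb D(\rho\|\sigma)\le\log\left(1+\frac{\delta^2}{q(1-q)}\right).$$
*The Belavkin–Staszewski entropy attains these bounds. If $q\le\frac14$, it attains them with a state $\sigma$ whose smallest eigenvalue is $q$.*

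*Proof.* If $\delta\le q$, then $u=v=\delta/q$, $x_*\le v$ and $s_0\ge1$. By (16), $g$ is non-decreasing, so $R_f=G(v)=C_1(\delta,q)$.

If $\delta\ge q$, then $u=1$, $v=\delta/q$ and $F(x,1)=x^{-1}\log(1+x)$. By (7), $\delta\le1-q$, so $x_*\le v$. The values $G(v)$ and $G(x_*)$ are the two terms of (5). Also $g'(v)=q\bigl(1-\log(1+\delta/q)\bigr)$. For $\delta\ge(e-1)q$ this is non-positive, and (16) gives $g'\le0$ on $(0,v]$.

In (18), $G(x_*)$ is attained with $\sigma=\operatorname{diag}(q,1-q)$. The term $G(v)$ is needed only for $\delta<(e-1)q$. In that case the third entry of $\sigma$ is $1-q-\max\{q,\delta\}$, which exceeds $q$ when $q\le\frac14$. ∎

### B. Discussion

**Remark 1.** Theorem 1 implies (2). Let $f(t)=t\log t$, and let $(P',Q')$ be the reverse test of the extremal pair (18). Then $R_f=D(P'\|Q')$ and $P'\ge\beta_2Q'$. Moreover,
$$\chi^2(P',Q')=(\lambda+\mu)ux\le\frac{\delta^2}q+qux\le\frac{2\delta^2}q,$$
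and $|P'-Q'|\ge2\delta$ because channels contract the trace norm. The appendix of [1] shows that
$$D(P'\|Q')+\beta_2D(Q'\|P')\le\log\bigl(1+\chi^2(P',Q')\bigr),$$
where the second term is absent if $\beta_2=0$. Pinsker's inequality now gives $R_f\le\log(1+2\delta^2/q)-2\beta_2\delta^2$.

**Remark 2.** Bounds (1) and (3) do not extend to all quantum divergences, so the parameter $q$ is needed even when $\beta_1>0$. Take $\beta_1=\frac12$, $\beta_2=0$, $q\le\frac12$ and $\delta^2=q(1-q)$. The pair (18) with $u=x=1$ and $\lambda=q$ has Belavkin–Staszewski entropy $\log2$, although $\delta\to0$ as $q\to0$. In particular, the condition $|\rho-\sigma|\le\rho+\sigma$ cannot be dropped from [9, Theorem 4], contrary to a conjecture stated there.

**Remark 3.** More spectral information can be used. Let $\lambda_1\le\lambda_2$ be the two smallest eigenvalues of $\sigma$. The product of the two largest singular values is submultiplicative, so $x_iy_j\le\delta^2/(\lambda_1\lambda_2)$. Step 3 then shows that (8) holds with $v$ replaced by
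$$v'=\min\left\{v,\ \frac{\delta^2}{u\lambda_1\lambda_2}\right\}.$$
Suppose that $q=\lambda_1$, $\beta_1=0$ and $\delta\le(1-\beta_2)\lambda_2$. Placing the perturbation in (18) on the two corresponding eigenvectors attains $G(v')$ with the given $\sigma$. The refined bound is thus exact for this individual $\sigma$ whenever $G(v')\ge G(x_*)$.

### C. Example: Relative Entropy with $q=0.01$

The table compares the bounds, in nats, for $\beta_1=\beta_2=0$.

| $\delta$ | Bound (2) | Exact bound (Corollary 1) | Umegaki bound (4) |
|---|---|---|---|
| 0.01 | 0.0198 | 0.0139 | 0.0139 |
| 0.1 | 1.0986 | 0.6982 | 0.2638 |
| 0.5 | 3.9318 | 3.2678 | 2.0052 |

The last two rows show that (4) fails for the Belavkin–Staszewski entropy.

The exact bound also cannot be obtained by adjusting the constant in (2). The quantity $q(e^{R_f}-1)/\delta^2$ tends to $1$ as $\delta\to0$, exceeds $\log4$ at $\delta=q$, and equals $1/(1-q)$ for $\delta\ge(e-1)q$.

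## III. Extension of Theorem 1 to Rényi Divergences

Rényi divergences of order $\alpha>2$ correspond to functions that are not operator convex. We therefore begin with a bound for general $f$.

### A. Main Result and Proof

**Theorem 2.** *For every convex $f$, every quantum $f$-divergence and every $(\rho,\sigma)\in\mathcal C$,*
$$\mathbb D_f(\rho\|\sigma)\le\widehat D_f(\rho\|\sigma)\le\sup_{0<x\le v,\ 0<y\le u}\left(\frac{\delta^2}q+qxy\right)F(x,y).\tag{20}$$
*If $f$ has a continuous non-decreasing second derivative on $(0,\infty)$, then*
$$\mathbb D_f(\rho\|\sigma)\le\widehat D_f(\rho\|\sigma)\le q\,f\!\left(1+\frac\delta q\right)+\frac\delta u\,f(1-u).\tag{21}$$
*When $\beta_1=0$, a commuting pair in $\mathcal C$ attains (21).*

*Proof.* In Proposition 1 we have $a_i,b_j\le d$. Hence
$$0\le A_i\le\frac{a_i}d(d-qx_i),\qquad 0\le B_j\le\frac{b_j}d(d-qy_j).$$
It follows that
$$c_{ij}\le\frac{a_ib_j}{d^2}\left(d(x_i+y_j)+\frac{(d-qx_i)(d-qy_j)}q\right)=\frac{a_ib_j}{d^2}\left(\frac{d^2}q+qx_iy_j\right).$$
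The weights $a_ib_j/d^2$ sum to one, so (6), (7) and (9) give (20).

For $y<1$, the Hermite–Genocchi formula states that
$$F(x,y)=\iint_{t_1,t_2\ge0,\ t_1+t_2\le1}f''(1+t_1x-t_2y)\,\mathrm dt_1\,\mathrm dt_2.$$
If $f''$ is non-decreasing, then $F$ is non-decreasing in $x$, and by continuity this also holds for $y=1$. The expression in (20) is therefore at most its value at $x=\delta/q$, namely
$$q\,f(1+\delta/q)+\delta\,f(1-y)/y.$$
By convexity, $f(1-y)/y$ is non-decreasing in $y$. This proves (21).

If $\beta_1=0$, then (7) gives $r:=1-q-\delta/u\ge0$. Equality holds in (21) for
$$Q=(q,\ \delta/u,\ r),\qquad P=(q+\delta,\ \delta/u-\delta,\ r),\tag{22}$$
with the last coordinate deleted if $r=0$. ∎

A *quantum Rényi divergence* $\mathbb D_\alpha$ is a function that equals $D_\alpha(P\|Q)=\frac1{\alpha-1}\log\sum_aP(a)^\alpha Q(a)^{1-\alpha}$ on diagonal matrices and does not increase under channels. Examples are the sandwiched divergence for $\alpha\ge\frac12$, and the Petz and geometric divergences for $\alpha\le2$.

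**Corollary 2.** *Let $\alpha\in(0,1)\cup(1,\infty)$ and $f_\alpha(t)=(t^\alpha-1)/(\alpha-1)$. Let $R_\alpha$ be the right side of (8) if $\alpha\le2$, and of (21) if $\alpha>2$, with $f=f_\alpha$. Then every quantum Rényi divergence satisfies, on $\mathcal C$,*
$$\mathbb D_\alpha(\rho\|\sigma)\le\frac1{\alpha-1}\log\bigl(1+(\alpha-1)R_\alpha\bigr).\tag{23}$$
*For $\alpha\le2$, the geometric Rényi divergence attains (23). For $\alpha\ge2$ and $\beta_1=0$, every quantum Rényi divergence attains it, at the pair (22).*

*Proof.* The reverse test gives
$$\mathbb D_\alpha(\rho\|\sigma)\le\frac1{\alpha-1}\log\bigl(1+(\alpha-1)\widehat D_{f_\alpha}(\rho\|\sigma)\bigr).$$
The right side is increasing in $\widehat D_{f_\alpha}$, and it is by definition the geometric Rényi divergence. For $\alpha\le2$, the function $f_\alpha$ is operator convex, so Theorem 1 applies. For $\alpha\ge2$, its second derivative is non-decreasing, so Theorem 2 applies. At $\alpha=2$ with $\beta_1=0$, both bounds are attained, and so they coincide. ∎

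**Remark 4.** For $\alpha>1$, inequality (23) tightens [1, Theorem 4]. Its right side is the Rényi divergence of a classical pair whose likelihood ratio is at most $1+\delta/q$ and whose $\chi^2$-divergence is at most $2\delta^2/q$. By monotonicity in the order, it is at most $\log(1+\delta/q)$. For $\alpha\le2$ it is also at most $\log(1+2\delta^2/q)$. These are the bounds in [1].

### B. Example: One Formula for All Orders

Let $\beta_1=\beta_2=0$ and $q\le\delta\le1-q$. The Rényi divergence of the pair (22) is
$$C_\alpha(\delta,q)=\frac1{\alpha-1}\log\bigl(1-q-\delta+(q+\delta)^\alpha q^{1-\alpha}\bigr),$$
with $C_1$ given by (4). For every $\alpha\in(0,\infty)$, the best bound on $\mathcal C$ common to all quantum Rényi divergences of order $\alpha$ is
$$\mathbb D_\alpha(\rho\|\sigma)\le\max\left\{C_\alpha(\delta,q),\ \log\left(1+\frac{\delta^2}{q(1-q)}\right)\right\}.\tag{24}$$
For $\alpha=1$ this is Corollary 1. For the other orders $\alpha\le2$, substitute
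$$F(x,1)=\frac{(1+x)^{\alpha-1}-1}{(\alpha-1)x}$$
into (8) and (23). For $\alpha>2$, the right side of (23) is $C_\alpha$, and
$$C_\alpha\ge C_2=\log\left(1+\frac{\delta^2}q+\delta\right)\ge\log\left(1+\frac{\delta^2}q+\frac{\delta^2}{1-q}\right).$$
Thus non-commutativity adds a single competing term to the classical bound, and this term does not depend on the order.

## Appendix: A Proof of Proposition 1

Work in an eigenbasis of $K$. Let $K_0$ and $\sigma_0$ be the principal submatrices of $K$ and $\sigma$ indexed by the disjoint union $\mathcal I\cup\mathcal J$. Both index sets are non-empty, since $K\ne0$ and $\operatorname{tr}\sigma K=0$.

We first check that $\sigma_0\ge qI$. The condition $\sigma\ge q\Pi$ gives $\|\sigma^{-1/2}\Pi\|^2\le1/q$. If $w$ is supported on $\mathcal I\cup\mathcal J$, then $\sigma^{1/2}w$ lies in the range of $\rho-\sigma$. Therefore
$$\|w\|^2=\|\sigma^{-1/2}\Pi\sigma^{1/2}w\|^2\le w^*\sigma w/q.$$

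*Step 1: Reduction to a rank-one perturbation of $qI$.* For $\Gamma>0$, let $T(\Gamma)$ be the sum of the positive eigenvalues of $K_0\Gamma$. Every Hermitian $H$ satisfies $\operatorname{tr}H_+=\min\{\operatorname{tr}X:X\ge0,\ X\ge H\}$. Hence
$$T(\Gamma)=\operatorname{tr}\bigl(\Gamma^{1/2}K_0\Gamma^{1/2}\bigr)_+=\min\{\operatorname{tr}\Gamma N:\ N\ge0,\ N\ge K_0\},$$
and $T$ is continuous and concave. The matrix $\rho-\sigma$ is similar to $K\sigma$, which is block triangular with diagonal blocks $K_0\sigma_0$ and $0$. So $T(\sigma_0)=\delta$.

Consider the Hermitian matrices $\Gamma\ge qI$ such that
$$\operatorname{tr}\Gamma=\operatorname{tr}\sigma_0,\qquad \operatorname{tr}\Gamma K_0=0,\qquad \operatorname{tr}\Gamma f(I+K_0)=\widehat D_f(\rho\|\sigma).\tag{25}$$
They form a compact convex set containing $\sigma_0$. The function $T$ attains its minimum over this set at an extreme point $\Gamma$, and $T(\Gamma)\le\delta$.

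We now use the standard dimension count for extreme points of semidefinite programs (cf. [14]). Suppose that $\Gamma-qI$ has rank at least two. The Hermitian matrices supported on its range then form a real space of dimension at least four. This space contains an $H\ne0$ that is annihilated by the three linear functionals in (25). For small $\varepsilon>0$, both $\Gamma\pm\varepsilon H$ lie in the set, which contradicts extremality. Hence $\Gamma=qI+ww^*$ for some vector $w$, possibly zero.

*Step 2: Choice of $A_i$ and $B_j$.* Put
$$n_i=x_i|w_i|^2,\qquad n_j=y_j|w_j|^2,\qquad \gamma_{ij}=\frac1{q(x_i+y_j)}.$$
Brouwer's theorem, applied on the box $\prod_l[0,n_l]$, gives $A_i,B_j\ge0$ with
$$A_i=\frac{n_i}{1+\sum_j\gamma_{ij}B_j},\qquad B_j=\frac{n_j}{1+\sum_i\gamma_{ij}A_i}.\tag{26}$$
Systems of this form are known from the Riccati equations of transport theory [15]. With $a_i,b_j$ as in the proposition, (26) gives
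$$x_i\Gamma_{ii}=a_i+\sum_j\gamma_{ij}A_iB_j,\qquad y_j\Gamma_{jj}=b_j+\sum_i\gamma_{ij}A_iB_j.\tag{27}$$
Since $\operatorname{tr}\Gamma K_0=0$, it follows that $\sum_ia_i=\sum_jb_j$. Call this positive number $d$.

*Step 3: Proof that $d\le\delta$.* Let
$$p=\sum_in_i\mathbf e_i-\sum_jn_j\mathbf e_j,\qquad M=qK_0+p\,\mathbf 1^{\mathsf T},$$
where $\mathbf 1$ is the all-ones vector. By the matrix determinant lemma, $M$ and $K_0\Gamma=qK_0+K_0ww^*$ have the same characteristic polynomial,
$$\det(tI-qK_0)\left(1-\sum_l\frac{k_l|w_l|^2}{t-qk_l}\right).$$
So the eigenvalues of $M$ are real, and the positive ones sum to $T(\Gamma)$.

For $i\in\mathcal I$, define
$$z_i=\mathbf e_i+\sum_j\gamma_{ij}B_j(\mathbf e_i-\mathbf e_j).$$
The $\mathcal I$-coordinates of these vectors form a positive diagonal matrix, so the vectors are linearly independent. The definition of $\gamma_{ij}$ and (26) give
$$\mathbf 1^{\mathsf T}z_i=1,\qquad qK_0z_i=qx_iz_i+\sum_jB_j\mathbf e_j,\qquad \sum_iA_iz_i=p+\sum_jB_j\mathbf e_j.$$
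Consequently
$$Mz_i=qx_iz_i+\sum_{i'\in\mathcal I}A_{i'}z_{i'}.$$
The span of the $z_i$ is thus invariant under $M$, and the restriction of $M$ to it has trace $\sum_i(qx_i+A_i)=d$. This trace is a sum of some of the eigenvalues of $M$, counted with multiplicity. Therefore $d\le T(\Gamma)\le\delta$.

*Step 4: The representation.* Let
$$\kappa_{ij}=\frac{a_ib_j}d+\gamma_{ij}A_iB_j=\frac{c_{ij}}{x_i+y_j}.$$
By (27), $\sum_j\kappa_{ij}=x_i\Gamma_{ii}$ and $\sum_i\kappa_{ij}=y_j\Gamma_{jj}$. Hence, by (25),
$$\sum_{i,j}\frac{c_{ij}}{x_iy_j}=\sum_{i,j}\kappa_{ij}\left(\frac1{x_i}+\frac1{y_j}\right)=\operatorname{tr}\Gamma\le1,$$
$$\sum_{i,j}c_{ij}F(x_i,y_j)=\sum_{i,j}\kappa_{ij}\left(\frac{f(1+x_i)}{x_i}+\frac{f(1-y_j)}{y_j}\right)=\operatorname{tr}\Gamma f(I+K_0)=\widehat D_f(\rho\|\sigma).$$
This proves (9). ∎
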